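# REUSABLE SCHRÖDINGER BRIDGES FOR ARBITRARY REFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated Schrödinger bridge queries can share a small representation when the reference has a coarse or low-rank endpoint interaction. Can anything be shared when it has no structure? We show that every positive reference on $N$ states is reusable. After storing $S\le N^2$ bits, one can answer any later query by reading $\widetilde O(N^3/(\delta S))$ kernel entries. The served path law has the prescribed marginals exactly, and both Kullback–Leibler (KL) directions to the true bridge are at most $\delta$. The range of the log-kernel enters only polylogarithmically. A matching converse shows that the tradeoff $N^3/S$ is optimal at fixed accuracy, up to logarithms. The same tradeoff holds for exact optimal transport with arbitrary integer costs. The stored summary consists of earlier solves, and a random-lifetime cache attains the tradeoff in amortized form on every query sequence. Entropy is handled by a new exponential inequality for Gumbel maxima, which reduces every bridge to one randomly perturbed transport program. These results bound storage and kernel evaluations. They do not reduce arithmetic.

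## 1 INTRODUCTION

A Schrödinger bridge is the path law with two prescribed marginals that is closest in relative entropy to a reference process. In molecular simulation and stochastic control, the reference is often fixed, its transition probabilities are expensive to evaluate or to keep, and the marginals change between queries. Anonymous (2027) asks how much must be known about the reference before the marginals arrive. That paper gives an answer when the log-kernel is nearly constant on the blocks of a partition, up to single-endpoint terms. It also shows that its conditional lift fails otherwise. What can be reused when there is no such partition?

One might expect that nothing can. A kernel on $N$ states has about $N^2$ independent cross-ratios, and each is detected by some two-point query. It therefore seems necessary either to store $N^2$ numbers or to look up $N^2$ numbers per query. We show that $\widetilde O(N^{3/2})$ of each suffice for every reference, and that this exponent cannot be lowered.

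The saving comes from one-sided information. A transport solver spends most of its accesses confirming that a pair of states is too costly to use at its current potentials. Each confirmation bounds one entry, and the bound stays true when the marginals change. If few confirmations fail, the failures suffice to replay the whole solve. A record of nearly linear size then encodes a bound on every entry. A suitable library of $L$ records already implies the confirmations of any other solve, outside an $O(1/L)$ fraction of the entries.

This argument needs a sparse optimizer, whereas a bridge is dense. We therefore split the initial states into copies, perturb their costs with Gumbel noise, and solve an unregularized transport problem. The mean of the resulting plan approximates the bridge in KL, even when some transitions are exponentially rare.

**There are four contributions.** (i) We determine the optimal tradeoff between stored and queried reference information, for bridges at fixed accuracy and for exact transport. (ii) We attain it online, without preprocessing or assumptions on the query sequence. (iii) We reduce entropic transport to one linear program with $\widetilde O(N/\delta)$ rows, exact marginals and KL error $\delta$. (iv) When a coarse fit with residual $\eta$ is available, we reach any accuracy with $\widetilde O(e^{2\eta}N/\delta)$ reads, which removes the error floor of conditional lifts.

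## 2 Related Work

Guarantees for compressed references usually rely on structure. Nyström methods use low-dimensional geometry (Altschuler et al., 2019), and reduced bases use a parametrized family of marginals (Bonnet-Weill et al., 2026). Anonymous (2027) bounds the KL error of a coarse lift by $\min\{2\eta,\eta^2/2\}$ and proves a converse of the same order for small optimal residual. Learned potentials provide warm starts (Dinitz et al., 2021; Amos et al., 2023; Truong & Nguyen, 2026). Screening discards entries within a solve (Schmitzer, 2019; Ye et al., 2026), and Alabi et al. (2019) prune across solves whose solutions use a small common set of edges or constraints. Without preprocessing, unstructured transport requires nearly quadratically many reads (see, e.g., Augustino et al., 2026).

The closest result concerns Boolean matrix–vector products. Improving on Larsen & Williams (2017), Chakraborty et al. (2018) compute one product with $\widetilde O(N^{3/2})$ stored bits and probes, and prove an $\Omega(N^3)$ lower bound on the product of these resources. We adopt their model of a read-only matrix with a side summary, and our converse adapts their hard matrices. Blikstad et al. (2022) show that cutting planes solve weighted bipartite matching problems after finding $\widetilde O(N)$ violated constraints. Lemma 5.2 is a version of their result. Paying $N^{3/2}$ reads in each of these rounds would save nothing. Our screening theorem pays once for the entire adaptive computation. Its worst-case form uses undominated committees from social choice (Jiang et al., 2020; Charikar et al., 2025). Its online form adapts an argument from monotonicity testing (Ergün et al., 2000).

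Gumbel-perturbed matching yields entropic transport in the large-population limit (Choo & Siow, 2006; Galichon & Salanié, 2022). Chiong et al. (2016) solve discrete-choice problems by transport programs with simulated noise, and Hazan & Jaakkola (2012) bound partition functions by perturbed maxima. We add a finite-sample KL rate for arbitrary kernels and marginals.

## 3 Problem setup

Let $R$ be a Markov path law over the time interval $[0,1]$ with endpoints in $[N]$, where $N\ge2$. Write $R^{ij}$ for its conditional bridges. Its endpoint joint is proportional to a kernel
$$K\in[e^{-\Delta},1]^{N\times N},\qquad \Delta\ge1 .$$
A *query* is a pair of probability vectors $(\mu,\nu)$ with a common denominator at most $W$. Zero masses are allowed. With $\Pi(\mu,\nu)$ the set of couplings, the bridge is
$$\gamma^\star=\arg\min_{\gamma\in\Pi(\mu,\nu)}\sum_{ij}\gamma_{ij}\log\frac{\gamma_{ij}}{K_{ij}},\qquad P^\star=\sum_{ij}\gamma^\star_{ij}R^{ij}.\tag{1}$$

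A *scheme* keeps a self-delimiting bit string, its *summary*, between queries. Given a query, it may adaptively *read* entries of $K$. It then returns a possibly random coupling $\widehat\gamma\in\Pi(\mu,\nu)$. We count summary bits and distinct entries read per query. Scratch space within a query and simulation of $R^{ij}$ are not charged.

A path is served by drawing $(i,j)\sim\widehat\gamma$ and then sampling $R^{ij}$. Its law is $\widehat P=\sum_{ij}\mathbb E[\widehat\gamma_{ij}]R^{ij}$. For $0<\delta\le1/8$, the scheme is *$\delta$-accurate* if every query satisfies
$$\mathrm{KL}(\widehat P\|P^\star)\vee\mathrm{KL}(P^\star\|\widehat P)\le\delta.\tag{2}$$
A coarse conditional lift is a deterministic scheme that makes no reads.

For a potential $v$ on $\operatorname{supp}\nu$, define probability vectors $p^v_i(j)\propto K_{ij}e^{v_j}$ on that support. The law $P^v=\sum_{ij}\mu_ip^v_i(j)R^{ij}$ is the Doob transform of $R$ with initial law $\mu$ and terminal weight $e^v$. We put $\ell=\log(2N\Delta W/\delta)$, and $\widetilde O$ hides powers of $\ell$.

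## 4 Every reference admits reuse

**Theorem 4.1** (Reuse without structure)**.** *There is $k=O(N\ell^5/\delta)$ such that, for every kernel $K$ and integer $1\le L\le N^2$, the following $\delta$-accurate schemes exist.*

*(a) Worst case. A fixed summary of at most $Lk$ bits answers every query with at most $k+10N^2/L$ reads.*

*(b) Arbitrary sequences. Starting from an empty summary, any $T$ queries are answered with at most*
$$T\,(k+8N^2/L)+\widetilde O(N^2\Delta/\delta)$$
*expected reads in total. The expected summary size is always $O(Lk\ell)$. Queries may depend on earlier answers.*

*(c) Independent queries. If queries are i.i.d. from any distribution, a summary of at most $Lk$ bits from the first $L$ solves answers each later query with at most $k+N^2/(L+1)$ expected reads.*

*Each answer takes $\mathrm{poly}(N,1/\delta,\ell)$ arithmetic operations, in expectation in (b). It also includes a potential $\widehat v$, and for every fixed $f:[N]^2\to[0,1]$,*
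$$\mathbb E\,\mathrm{KL}(P^\star\|P^{\widehat v})\le\delta,\qquad \mathbb E\,|\widehat\gamma(f)-\gamma^\star(f)|\le\sqrt\delta.\tag{3}$$

Guarantee (2) averages over the solver's randomness, so independent paths from $\widehat P$ use separate solves. Guarantee (3) describes a single solve, which already gives an accurate Markov model and accurate expectations. The summary in (a) can be found by exhaustive search. Parts (b) and (c) need no preprocessing.

The same bounds hold without entropy.

**Theorem 4.2** (Exact transport)**.** *For every cost matrix in $\{0,\dots,D\}^{N\times N}$ with $D\ge1$, statements (a)–(c) hold for computing an exactly optimal plan and optimal dual potentials. Here $\ell=\log(2NDW)$, $k=O(N\ell^3)$, and the one-time term in (b) is $2(D+1)N^2$.*

### 4.1 A matching converse

**Theorem 4.3** (Storage–read converse)**.** *Let $\Delta\ge8\log N$ and $W\ge N^2$. Suppose a scheme satisfies $\|\mathbb E\widehat\gamma-\gamma^\star\|_{\rm TV}\le1/4$ for all kernels and queries, with expected summary size at most $S$ and at most $Q$ expected reads per query. Then*
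$$(S+N)(Q+N)\ge N^3/400.\tag{4}$$
*This remains true if the summary is updated and $Q$ bounds only the long-run average of expected reads. It also holds for exact transport with costs in $\{0,1\}$.*

By Pinsker's inequality, (4) applies to every $\delta$-accurate scheme. Fix $\delta$, and let $\Delta$ and $W$ be as above and at most polynomial in $N$. Theorems 4.1 and 4.3 then determine the optimal number of reads:
$$Q^\star(S)=\widetilde\Theta(N^3/S),\qquad N\le S\le N^2/1000.\tag{5}$$

The averaging in (2) is necessary.

**Proposition 4.4** (A single accurate coupling is expensive)**.** *Let $N$ be even, $\Delta\ge\log3$ and $W\ge N$. If $\mathbb E\|\widehat\gamma-\gamma^\star\|_{\rm TV}\le1/16$ for every kernel on the uniform query, then $S+Q\ge N^2/22$.*

Thus no deterministic coupling, whether lifted, low-rank or sparse, can achieve Theorem 4.1.

## 5 Earlier solves screen later ones

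Let $c\in\{0,\dots,D\}^{N\times N}$. A *threshold algorithm* is a deterministic algorithm that takes an input $x$ from a finite set and accesses $c$ only through tests "is $c_e\ge t$?" with integer $t$. A failed test also reveals $c_e$. Random seeds are treated as part of $x$.

Let $A_x$ be the set of entries at which some test fails. The *record* of the run is $(x,A_x,c|_{A_x})$. The run can be replayed from its record, by using the stored values on $A_x$ and passing every other test. The record therefore determines
$$\tau_x(e)=\max\big(\{0\}\cup\{t:\text{the run passes a test }c_e\ge t\}\big)\le c_e .$$

A library $\mathcal L$ of records gives the envelope $\underline c(e)=\max_{y\in\mathcal L}\tau_y(e)$, with $\underline c=0$ for an empty library. A *screened run* passes each test with $t\le\underline c(e)$ at no cost and reads $c_e$ otherwise. Its output is unchanged. It reads $e$ only if
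$$e\in A_x\qquad\text{or}\qquad\tau_x(e)>\underline c(e).\tag{6}$$

**Theorem 5.1** (Screening whole computations)**.** *Suppose $|A_x|\le k$ for every input $x$.*

*(a) Some library of at most $L$ records limits every screened run to $k+10N^2/L$ reads.*

*(b) Keep each new record for the next $\Lambda$ runs, where the lifetimes are independent and $\Pr(\Lambda\ge a)=\min\{1,L/a\}$ for integers $a\ge1$. Clear the library after every $T_0=L(D+1)$ runs. Its expected size is at most $L(1+\log T_0)$. Any $T$ inputs independent of the lifetimes cost at most $T(k+8N^2/L)+2(D+1)N^2$ expected reads.*

*(c) For i.i.d. inputs, the first $L$ records limit each later run to $k+N^2/(L+1)$ expected reads.*

**Why it holds.** Each entry ranks the runs by the bound they certify for it. Among $L+1$ exchangeable runs, the last ranks strictly first with probability at most $1/(L+1)$. An undominated committee replaces exchangeability in the worst case. Online, frequent misses would force a long increasing sequence of certified bounds, and only $D+1$ values are available.

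The number of adaptive tests does not appear in Theorem 5.1. We therefore only need a solver with few failures.

**Lemma 5.2** (Transport with few failed tests)**.** *Consider a transport problem with $d$ rows and columns in total, costs in $\{0,\dots,D\}$, and positive marginals with a common denominator at most $W$. A threshold algorithm finds an optimal plan, and optimal potentials with values in $\{-1,\dots,D+1\}$, after $O(d\log^2(2dDW))$ failed tests. It uses $\mathrm{poly}(d,\log(2DW))$ arithmetic operations.*

## 6 Random perturbation replaces entropy

For a noise vector $G$ and a probability vector $p$, put $M(p)=\max_j\{\log p_j+G_j\}$. If the $G_j$ are independent standard Gumbel variables, then $M(p)$ is standard Gumbel for every $p$. The next inequality controls how $M(p)$ varies with $p$ under common noise.

**Lemma 6.1** (Gumbel increments)**.** *For independent standard Gumbel noise, probability vectors $p,q$ with the same support, and $0<\lambda\le1$,*
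$$\mathbb E\,e^{\lambda(M(p)-M(q))}\le1+\lambda^2\,\mathrm{KL}(p\|q).\tag{7}$$

No bound on $p/q$ is required, which is why rare transitions cause no difficulty below.

Fix $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer, and set
$$H=\lceil\log(N/\varepsilon)\rceil+3,\quad D=\lceil\Delta/\varepsilon\rceil,\quad D'=D+5H/\varepsilon,\quad n=\lceil2N\varepsilon^{-1}\log(D'+3)\rceil.\tag{8}$$
Discard rows and columns of zero mass. Split row $i$ into $\lceil n\mu_i\rceil$ copies, all of mass $1/n$ except at most one lighter copy. Copy $s$ has row $i(s)$ and mass $w_s$. There are at most $2n$ copies.

*Grid noise* is a standard Gumbel variable rounded down to $\varepsilon\mathbb Z$ and clipped to $[-H,4H]$. Each copy receives an independent vector $G_s$. Its coordinates are either independent grid noise or are generated from $O(H^2)$ random bits as in Lemma B.2. Define
$$c_{ij}=\lceil-\varepsilon^{-1}\log K_{ij}\rceil,\qquad C_{sj}=c_{i(s)j}+(4H-G_{sj})/\varepsilon\in\{0,\dots,D'\}.\tag{9}$$
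Apply Lemma 5.2 to $C$ with marginals $(w,\nu)$. It returns a plan $\pi$ and potentials satisfying $u_s-v_j\le C_{sj}$. Put
$$\gamma^\circ_{ij}=\sum_{s:\,i(s)=i}\pi_{sj},\qquad \widehat v=-\varepsilon v.\tag{10}$$

**Theorem 6.2** (One linear program approximates the bridge)**.** *For every kernel and query, $\gamma^\circ\in\Pi(\mu,\nu)$ and*
$$\mathrm{KL}(\mathbb E\gamma^\circ\|\gamma^\star)\le20\varepsilon,\qquad\mathbb E\,\mathrm{KL}(P^\star\|P^{\widehat v})\le28\varepsilon .$$
*For each fixed $f:[N]^2\to[0,1]$, also $\mathbb E|\gamma^\circ(f)-\gamma^\star(f)|\le29\sqrt\varepsilon$.*

**Why it holds.** The perturbed dual objective is a sample average of the entropic dual objective. By (7), its fluctuation at a potential is controlled by that potential's suboptimality. Optimizing over the sample therefore gains only $\widetilde O(N/n)$. The same gap bounds the KL error of the mean plan.

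## 7 An offline/online solver

A test on $C_{sj}$ is a test on $c_{i(s)j}$ with a shifted threshold. The construction in Section 6 is thus a threshold algorithm on the fixed matrix $c$. Its input consists of the marginals and the noise seeds.

**Algorithm 1** Bridge queries screened by earlier solves

*Offline stage*

1. Store the library of Theorem 5.1(a), or start with an empty library.

*Online stage for a query $(\mu,\nu)$*

2. Split the rows and draw fresh noise seeds.
3. Replay the library to obtain $\underline c$.
4. Solve (9) by a screened run of Lemma 5.2, and form (10).
5. If caching, update the library as in Theorem 5.1(b) or (c).
6. **Return** $\widehat\gamma=(1-1/D)\gamma^\circ+(1/D)\,\mu\otimes\nu$ and $\widehat v$.

The small product component in step 6 provides the second KL direction.

An approximate model of the kernel can replace the library. For example, take a coarse fit $h_{ij}=a_i+b_j+g_{q(i)q(j)}$ on a partition $q$ with $B$ cells, which occupies $O(N+B^2)$ numbers.

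**Proposition 7.1** (Coarse fits without an error floor)**.** *If the summary specifies $h$ and $\eta$ with $\|\log K-h\|_\infty\le\eta$, then a $\delta$-accurate scheme answers every query with $\widetilde O(e^{2\eta}N/\delta)$ expected reads.*

For a conditional lift, the best residual of the partition limits the attainable accuracy. Here the residual affects only the number of reads, so one partition serves every $\delta$.

## 8 Conclusion

Reference information can be reused across bridge queries without mixing, geometry or low rank. At fixed accuracy, the optimal product of stored bits and reads is $\widetilde\Theta(N^3)$, and a cache of earlier solves attains it in amortized form.

The results are asymptotic, and we report no experiments. The solver uses more arithmetic than a dense pass, so it is relevant when entries are costly to evaluate or retrieve. We have not shown that the factor $1/\delta$ is necessary, that the one-time cost in Theorem 4.1(b) must grow linearly with $\Delta$, or that the worst-case library can be found efficiently.

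# Appendix

## A CONVENTIONS AND CITED RESULTS

Logarithms are natural, $\|\cdot\|_{\rm TV}$ is half the $\ell_1$ norm, and $\kappa$ is Euler's constant. A standard Gumbel variable has mean $\kappa$ and second moment less than $2$. Path laws that share the bridges $R^{ij}$ have the same KL divergences as their endpoint couplings, by the chain rule.

Besides matrix scaling and duality and integrality for transport programs, we use three published results.

**(R1) Undominated committees** (Charikar et al., 2025, Theorem 2). Let finitely many voters each linearly order a finite set of candidates. For every $L$, there is a set of at most $L$ candidates such that no candidate is preferred to all its members by more than a $9.8217/L$ fraction of the voters.

**(R2) Cutting planes** (Vaidya, 1996). Given a separation oracle for a convex set $\mathcal C\subseteq[-b,b]^d$ and $0<\rho<b$, a deterministic algorithm either finds a point of $\mathcal C$ or correctly concludes that $\mathcal C$ contains no ball of radius $\rho$. It uses $O(d\log(2db/\rho))$ oracle calls and $\mathrm{poly}(d,\log(2b/\rho))$ arithmetic operations.

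**(R3) Limited independence** (Even et al., 1998). If the events $A_1,\dots,A_N$ are $r$-wise independent, then $|\Pr(\bigcap_jA_j)-\prod_j\Pr(A_j)|\le2^{-\Omega(r)}$, with absolute constants.

## B PROOFS AND THEORETICAL DETAILS

We first prove the screening and transport results. We then analyze the perturbation, assemble the solver, and finish with the converses.

### B.1 Screening

**Lemma B.1** (Weighted inversions)**.** *For $y_1,\dots,y_T\in\{0,\dots,D\}$, put $h_t=\sum_{s<t:\,y_s\ge y_t}1/(t-s)$. For every $\alpha>0$,*
$$\#\{t:h_t\le\alpha\}\le2(D+1)+6\alpha T.$$

*Proof.* Let $I=\{t:h_t\le\alpha\}$. For $s\in I$, put
$$h'_s=\sum_{t\in I:\ t>s,\ y_t\le y_s}\frac1{t-s}.$$
Then $\sum_{s\in I}h'_s\le\sum_{t\in I}h_t\le\alpha|I|$. Hence at least half of the elements of $I$ have $h'_s\le2\alpha$.

Call $t\in I$ *sparse* if $|I\cap(s,t]|\le3\alpha(t-s)$ for some integer $0\le s<t$. Take the largest sparse $t$ with such an interval $(s,t]$, and repeat among the sparse points at most $s$. The resulting disjoint intervals cover all sparse points, so there are at most $3\alpha T$ sparse points. The set $I'$ of nonsparse $s\in I$ with $h'_s\le2\alpha$ therefore has size at least $|I|/2-3\alpha T$.

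Suppose $s<t$ lie in $I'$ and $y_s\ge y_t$. At most $(t-s)h'_s$ points $r\in I\cap(s,t]$ have $y_r\le y_s$. Every other point of $I\cap(s,t]$ has $y_r>y_t$, and there are at most $(t-s)h_t$ of those. Thus $|I\cap(s,t]|\le3\alpha(t-s)$, which contradicts that $t$ is not sparse. So $y$ is strictly increasing on $I'$, and $|I'|\le D+1$. □

*Proof of Theorem 5.1.* By (6), it suffices to count *misses*, the entries with $\tau_x(e)>\underline c(e)$.

(a) Take entries as voters and inputs as candidates. Voter $e$ prefers larger $\tau_x(e)$ and breaks ties arbitrarily. If $e$ is a miss, it prefers $x$ to every library member. By (R1), some library has at most $10N^2/L$ misses for every $x$.

(b) The expected library size is at most $\sum_{a\le T_0}L/a\le L(1+\log T_0)$. Condition on the inputs. Fix an entry $e$ and a period of $T'\le T_0$ runs between clearings, and put $y_t=\tau_{x_t}(e)$. A miss at time $t$ requires that every earlier record $s$ with $y_s\ge y_t$ has expired. This has probability
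$$\prod_{s<t:\,y_s\ge y_t}\Big(1-\min\Big\{1,\frac L{t-s}\Big\}\Big)\le e^{-Lh_t}.$$
By Lemma B.1,
$$\sum_{t\le T'}e^{-Lh_t}=\int_0^\infty Le^{-L\alpha}\,\#\{t:h_t\le\alpha\}\,d\alpha\le2(D+1)+\frac{6T'}L .$$
There are at most $T/T_0+1$ periods. Each entry therefore has at most $8T/L+2(D+1)$ expected misses.

(c) By exchangeability, each entry is a miss with probability at most $1/(L+1)$. □

### B.2 Exact transport

*Proof of Lemma 5.2.* Write $C$ for the costs. Scale the marginals $w,\nu$ to positive integers with total $W_0\le W$. The optimal value $\mathrm{OPT}$ is an integer in $[0,DW_0]$. It equals the maximum of $w\cdot u-\nu\cdot v$ subject to $u_s-v_j\le C_{sj}$.

At an optimum, $v_j=\max_s(u_s-C_{sj})$ and $u_s=\min_j(C_{sj}+v_j)$. After a shift making $\min_jv_j=0$, both vectors have entries in $[0,D]$.

For an integer $z$, let $\mathcal C_z$ be the set of feasible $(u,v)\in[-1,D+1]^d$ with objective at least $z-1/2$. It is empty if $z>\mathrm{OPT}$. If $z\le\mathrm{OPT}$, take the above optimum and $\rho=1/(8W_0)$. The cube of radius $\rho$ around $(u-\rho\mathbf 1,v+\rho\mathbf 1)$ is feasible and loses at most $4\rho W_0=1/2$ in objective. It therefore lies in $\mathcal C_z$.

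To separate a point from $\mathcal C_z$, first check the box and objective constraints. Then test $C_{sj}\ge\lceil u_s-v_j\rceil$ in a fixed order, stopping at the first failure. Each oracle call has at most one failed test. Binary search on $z$ with (R2) finds $\mathrm{OPT}$ and a point $(u,v)\in\mathcal C_{\rm OPT}$ after $O(d\log^2(2dDW))$ failures.

For $\theta\in[0,1)$, the pair $(\lfloor u+\theta\mathbf 1\rfloor,\lfloor v+\theta\mathbf 1\rfloor)$ is feasible because $C$ is integral. Its objective is an integer at most $\mathrm{OPT}$, and its average over $\theta$ is at least $\mathrm{OPT}-1/2$. One of the at most $d+1$ distinct roundings is thus optimal. Its values lie in $\{-1,\dots,D+1\}$.

Finally, let $C'$ equal $C$ at entries with a failed test, and let it equal $D$ elsewhere. This matrix is known, and $C'\ge C$. The binary search would run identically on $C'$, so both matrices have the same optimal value. Compute an optimal plan for $C'$ by a polynomial-time algorithm, with no further tests. Its cost under $C$ is at most $\mathrm{OPT}$, so it is optimal for $C$. □

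*Proof of Theorem 4.2.* Apply Lemma 5.2 on the supports of the marginals. A record contains the marginals and $O(N\ell^2)$ entries with their positions, which takes $O(N\ell^3)$ bits. Answers do not depend on the library, so adaptively chosen queries remain independent of the lifetimes. Theorem 5.1 now gives (a)–(c), with $O(\ell)$ extra bits per record to track its expiry. □

### B.3 Gumbel increments and short seeds

*Proof of Lemma 6.1.* Work on the common support. The variables $E_j=e^{-G_j}$ are independent standard exponentials, and
$$Y:=e^{M(p)-M(q)}=\frac{\min_jE_j/q_j}{\min_jE_j/p_j}.$$
Put $g(y)=\sum_j\max\{p_j,yq_j\}$. Suppose $E_j=tp_j$. Then $j$ attains the denominator and $Y>y$ exactly when $p_j>yq_j$ and $E_{j'}>t\max\{p_{j'},yq_{j'}\}$ for all $j'\ne j$, up to null events. For almost every $y$, therefore,
$$\Pr(Y>y)=\sum_{j:\,p_j>yq_j}\int_0^\infty p_je^{-tg(y)}\,dt=\frac{g(y)-yg'(y)}{g(y)}.$$

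Let $\phi(y)=\log\big(g(y)/\max\{1,y\}\big)$. It is nonnegative, continuous, piecewise smooth, and compactly supported in $(0,\infty)$. The last display says that $\Pr(Y>y)=\mathbf 1_{y<1}-y\phi'(y)$. Integration by parts gives
$$\mathbb EY^\lambda=1+\lambda^2\int_0^\infty y^{\lambda-1}\phi(y)\,dy\le1+\lambda^2\int_0^\infty\frac{g(y)-\max\{1,y\}}y\,dy,$$
where we used $\log x\le x-1$ and $y^\lambda\le\max\{1,y\}$.

The numerator equals $\sum_j(yq_j-p_j)_+$ for $y<1$ and $\sum_j(p_j-yq_j)_+$ for $y>1$. Index $j$ contributes the oriented integral
$$\int_1^{p_j/q_j}\Big(\frac{p_j}y-q_j\Big)dy=p_j\log\frac{p_j}{q_j}-p_j+q_j .$$
These contributions sum to $\mathrm{KL}(p\|q)$. □

**Lemma B.2** (Short seeds)**.** *A random vector in $(\varepsilon\mathbb Z\cap[-H,4H])^N$ can be generated efficiently from $O(H^2)$ bits so that its maxima satisfy*
$$|\mathbb EM(p)-\kappa|\le3\varepsilon,\qquad\mathbb Ee^{\lambda(M(p)-M(q))}\le e^{\lambda^2\mathrm{KL}(p\|q)+3\varepsilon}\tag{11}$$
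*for all $p,q$ with a common support and all $0<\lambda\le1/2$. Independent grid noise also satisfies (11).*

*Proof.* The grid has $m=5H/\varepsilon+1$ points. Evaluate a uniformly random polynomial of degree less than $r$ over $\mathbb F_{2^r}$ at $N$ distinct points. Map the values to the grid by approximate quantiles, so that each coordinate is within $2m2^{-r}$ of grid noise in total variation. The coordinates are $r$-wise independent, and the seed has $r^2$ bits.

Fix $p,q$ and round $\log p,\log q$ down to $\varepsilon\mathbb Z\cup\{-\infty\}$. The resulting pair of maxima takes at most $m^2$ values. Each value of its joint distribution function is the probability of an intersection of single-coordinate events. By (R3), its laws under seeded noise and under independent grid noise differ in total variation by
$$O\big(m^2(2^{-\Omega(r)}+Nm2^{-r})\big).$$
Since $\log N$ and $\log m$ are $O(H)$, some $r=O(H)$ makes this at most $Ne^{-4H}$.

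A Gumbel variable lies outside $[-H,4H]$ with probability at most $2e^{-4H}$. Write $M_0$ for the maxima under exact Gumbel noise. For either noise model, we can therefore couple $(M(p),M(q))$ with $(M_0(p),M_0(q))$ so that both coordinates agree within $2\varepsilon$, outside an event of probability
$$\beta\le3Ne^{-4H}\le\varepsilon e^{-3H}.$$

Always $-2H\le M\le4H$. By Cauchy–Schwarz, the error in the mean is at most $2\varepsilon+4H\beta+\sqrt{2\beta}\le3\varepsilon$. By Lemma 6.1, the exponential moment is at most
$$e^{2\varepsilon}\big(1+\lambda^2\mathrm{KL}(p\|q)\big)+\beta e^{3H}\le e^{\lambda^2\mathrm{KL}(p\|q)+3\varepsilon}.\qquad\square$$

### B.4 The perturbed program

*Proof of Theorem 6.2.* Merging copies preserves the marginals, so $\gamma^\circ\in\Pi(\mu,\nu)$. Work on the supports, and define
$$\Psi(\gamma)=\sum_{ij}\gamma_{ij}\log\frac{\mu_iK_{ij}}{\gamma_{ij}},\qquad F(v)=\sum_i\mu_i\log\sum_jK_{ij}e^{v_j}-\nu\cdot v .$$
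Matrix scaling gives $v^\star$ with $\gamma^\star_{ij}=\mu_ip^\star_i(j)$, where $p^\star_i=p_i^{v^\star}$. Direct substitution shows that, for $\gamma\in\Pi(\mu,\nu)$ and any $v$,
$$\mathrm{KL}(\gamma\|\gamma^\star)=F(v^\star)-\Psi(\gamma),\tag{12}$$
$$J(v):=F(v)-F(v^\star)=\sum_i\mu_i\mathrm{KL}(p_i^\star\|p_i^v)=\mathrm{KL}(P^\star\|P^v).\tag{13}$$

Let $M_s$ be the maximum formed with $G_s$, and put
$$\widehat F(v)=\sum_sw_s\max_j\{\log K_{i(s)j}+v_j+G_{sj}\}-\nu\cdot v=F(v)+\sum_sw_sM_s(p^v_{i(s)}).$$
Let $V=\sum_{sj}\pi_{sj}(G_{sj}-\varepsilon c_{i(s)j})$. Since $0\le\log K_{ij}+\varepsilon c_{ij}\le\varepsilon$, weak and strong duality give, respectively,
$$Z:=\widehat F(v^\star)-V\ge0,\qquad\widehat F(\widehat v)\le V+\varepsilon.\tag{14}$$

*Step 1: the potential.* Fix $v$. Apply (11) to each copy with $\lambda_s=nw_s/2\le1/2$, and note that $\lambda_s^2\le nw_s/4$. The at most $2n$ copies are independent, so
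$$\mathbb E\exp\Big(\frac n2\sum_sw_s\big[M_s(p^\star_{i(s)})-M_s(p^v_{i(s)})\big]\Big)\le\exp\Big(\frac n4J(v)+6n\varepsilon\Big).$$
The sum on the left equals $\widehat F(v^\star)-\widehat F(v)+J(v)$. Hence
$$\mathbb E\exp\Big(\frac n2\Big[\widehat F(v^\star)-\widehat F(v)+\tfrac12J(v)\Big]\Big)\le e^{6n\varepsilon}.$$

By Lemma 5.2, $\widehat v$ lies in a fixed set of size at most $(D'+3)^N\le e^{n\varepsilon/2}$. Sum the last bound over this set, retain the term at $\widehat v$, and apply Jensen's inequality. The bracket at $\widehat v$ then has expectation at most $13\varepsilon$. With (14), this gives
$$\mathbb EZ+\tfrac12\mathbb EJ(\widehat v)\le14\varepsilon.\tag{15}$$
Both terms are nonnegative, so (13) proves the bound for $\widehat v$.

*Step 2: the mean plan.* Put $\bar\gamma=\mathbb E\gamma^\circ$ and $\bar p_i(j)=\bar\gamma_{ij}/\mu_i$. Almost surely, $\pi_{sj}>0$ implies $\bar p_{i(s)}(j)>0$, and then
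$$G_{sj}\le M_s(\bar p_{i(s)})-\log\bar p_{i(s)}(j).$$
Sum against $\pi$ and take expectations. The vectors $\bar p_i$ are deterministic, so (11) gives $\mathbb EV\le\Psi(\bar\gamma)+\kappa+3\varepsilon$. On the other hand, (11) and (15) give
$$\mathbb EV=\mathbb E\widehat F(v^\star)-\mathbb EZ\ge F(v^\star)+\kappa-17\varepsilon .$$
By (12), $\mathrm{KL}(\bar\gamma\|\gamma^\star)\le20\varepsilon$.

*Step 3: observables.* For $t=\pm\sqrt\varepsilon$, let $q_i(j)\propto p^\star_i(j)e^{tf_{ij}}$ and
$$Y_t=\sum_sw_s\big[M_s(q_{i(s)})-M_s(p^\star_{i(s)})\big].$$
Bound $\log K_{i(s)j}+v^\star_j+tf_{i(s)j}+G_{sj}$ by its maximum over $j$, and sum against $\pi$. This gives
$$t\gamma^\circ(f)\le Z+Y_t+\sum_i\mu_i\log\sum_jp^\star_i(j)e^{tf_{ij}}\le Z+Y_t+t\gamma^\star(f)+\varepsilon/8,$$
where the last step is Hoeffding's lemma.

The brackets in $Y_t$ are independent and bounded in absolute value by $|t|$. Thus $\operatorname{Var}Y_t\le\varepsilon/n\le\varepsilon^2$. Also $|\mathbb EY_t|\le6\varepsilon$ by (11), so $\mathbb E|Y_t|\le7\varepsilon$. Using both signs of $t$ and (15),
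$$\sqrt\varepsilon\,\mathbb E|\gamma^\circ(f)-\gamma^\star(f)|\le14\varepsilon+14\varepsilon+\varepsilon/8\le29\varepsilon.\qquad\square$$

### B.5 Assembling the solver

*Proof of Theorem 4.1.* Run Algorithm 1 with seeded noise and $1/\varepsilon=\lceil C_0\ell/\delta\rceil$, where $C_0$ is a large absolute constant. Put $\widetilde\gamma=\mathbb E\widehat\gamma$.

*Accuracy.* The product coupling maximizes entropy in $\Pi(\mu,\nu)$, so (12) gives $\mathrm{KL}(\mu\otimes\nu\|\gamma^\star)\le\Delta$. By convexity and Theorem 6.2,
$$\mathrm{KL}(\widetilde\gamma\|\gamma^\star)\le20\varepsilon+\Delta/D\le21\varepsilon.$$

On the supports, $\gamma^\star_{ij}\le\mu_i$ and $\widetilde\gamma_{ij}\ge\mu_i/(DW)$. The ratio $r=\gamma^\star/\widetilde\gamma$ is therefore at most $DW$. For $0<r\le DW$,
$$r\log r-r+1\le(1+\log(DW))\,(r-1-\log r).$$
To see this, integrate from $1$ to $r$, using $\log x\le(1+\log x)(1-1/x)$ for $x\ge1$ and $-\log x\le1/x-1$ for $x\le1$. Averaging under $\widetilde\gamma$ gives
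$$\mathrm{KL}(\gamma^\star\|\widetilde\gamma)\le21\varepsilon\,(1+\log(DW)).$$
Since $\log(DW)=O(\ell+\log C_0)$, both directions are at most $\delta$ for large $C_0$. The product component changes $\gamma^\circ(f)$ by at most $1/D\le\varepsilon$, so (3) also follows from Theorem 6.2.

*Storage and reads.* By (8), $n=O(N\ell^2/\delta)$. The perturbed problem has at most $3n$ rows and columns, and its marginals have a common denominator at most $nW$. Lemma 5.2 therefore makes $O(n\ell^2)$ failed tests.

The test $C_{sj}\ge t$ is the test $c_{i(s)j}\ge t-(4H-G_{sj})/\varepsilon$, and $c_{i(s)j}$ together with the seed determines $C_{sj}$. So the solver is a threshold algorithm on $c\in\{0,\dots,D\}^{N\times N}$. A record needs $O(N\ell)$ bits for the marginals, $O(n\ell^2)$ for the seeds, and $O(n\ell^3)$ for the failures. The total is $O(N\ell^5/\delta)$.

For fixed $K$, each answer depends only on its query and fresh seeds. It is thus accurate conditionally on the past, and adaptive queries remain independent of the lifetimes. Theorem 5.1 gives (a)–(c). Each replay takes polynomially many operations. □

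*Proof of Proposition 7.1.* Use the same $\varepsilon$, independent grid noise, and the envelope $\underline c_{ij}=\lceil(-h_{ij}-\eta)/\varepsilon\rceil$. With $\zeta=\varepsilon\lceil2\eta/\varepsilon\rceil\le2\eta+1$, we have
$$\underline c\le c\le\underline c+\zeta/\varepsilon.$$
Accuracy follows as above.

A test on the pair $(s,j)$ is equivalent to $G_{sj}\le y$ for some $y\in\varepsilon\mathbb Z$. It causes a read only if $G_{sj}>y-\zeta$. Condition on all other noise coordinates. Let $y_0$ be the smallest such $y$ in the run with $G_{sj}=-H$, with $y_0=\infty$ if the pair is never tested.

The actual run agrees with that run until its first failure at $(s,j)$. Hence the pair has a failure exactly when $G_{sj}>y_0$, and it causes a read only if $G_{sj}>y_0-\zeta$.

The Gumbel tail $1-\exp(-e^{-y})$ grows by at most a factor $e^\zeta$ when $y$ decreases by $\zeta$. Clipping changes each tail probability by at most $e^{-4H}$. Therefore
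$$\Pr(G_{sj}>y_0-\zeta)\le e^\zeta\big(\Pr(G_{sj}>y_0)+2e^{-4H}\big).$$
Average over the other coordinates and sum over the at most $2nN$ pairs. Every run has at most $k$ failures, so the expected number of reads is at most $e^\zeta(k+n)$. □

### B.6 The converses

*Proof of Theorem 4.3.* Put $m=\lceil24(Q+N)/N\rceil\le25(Q+N)/N$. If $m>N/16$, then $Q+N>N^2/400$ and (4) holds. Otherwise, choose $g=\lfloor N/m\rfloor\ge N/(2m)$ disjoint blocks of $m$ columns.

A *segment* is the intersection of a row and a block. Independently in each segment, mark one uniformly random entry. Let $K$ equal $1$ at marked entries and $e^{-\Delta}$ elsewhere. Query $b\in[g]$ has $\mu$ uniform on $[N]$ and $\nu$ uniform on block $b$.

*Accurate answers locate the marks.* Let $t_b$ be the total variation distance between $\nu$ and the empirical law of the $N$ marked columns in block $b$. Then $\mathbb Et_b\le\frac12\sqrt{m/N}\le1/8$. Routing as much mass as possible through the marks gives a coupling with unmarked mass $t_b$.

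The objective $\Psi$ is $-\Delta$ times the unmarked mass, plus a conditional entropy in $[0,\log m]$. Hence $\gamma^\star$ has unmarked mass at most $t_b+1/8$. The answer therefore has expected marked mass at least $1/2$. The same holds for an optimal transport plan when marked entries cost $0$ and all others cost $1$.

Run the $g$ queries in turn. After each, draw one column from every normalized row of the answer and read that entry. Let $q$ count the distinct entries read in total, and let $X$ count the marks among them. Then
$$\mathbb Eq\le g(Q+N),\qquad\mathbb EX\ge Ng/2.\tag{16}$$

*Locating the marks requires information.* Fix the random coins. Run the same procedure from a fixed string $\sigma$ in place of the true summary, and write $X_\sigma,q_\sigma$ for the counts. If this run stalls or returns an invalid answer, count the reads made up to that point.

Call a read *early* if fewer than $m/2$ entries of its segment have been read before. Given the past, an early read finds a mark with probability at most $2/m$. The number $X'_\sigma$ of marks found by early reads thus satisfies the supermartingale bound
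$$\mathbb E\exp\big(X'_\sigma-2(e-1)q_\sigma/m\big)\le1.$$
At most $2q_\sigma/m$ marks are found by other reads. Hence $\mathbb E\exp(X_\sigma-2eq_\sigma/m)\le1$.

Multiply by $2^{-|\sigma|}$ and sum over the possible summaries, using Kraft's inequality. Retain the term of the true summary, average over the coins, and apply Jensen's inequality. This gives
$$\mathbb EX\le S\log2+2e\,\mathbb Eq/m\le S+Ng/4.$$
With (16), $S\ge Ng/4\ge N^2/(8m)\ge N^3/(200(Q+N))$.

For an updating scheme, repeat the $g$ queries cyclically. For any $Q'>Q$, some cycle uses at most $gQ'$ expected reads. Apply the argument with $Q'$ to that cycle and its initial summary, and let $Q'\downarrow Q$. □

*Proof of Proposition 4.4.* Tile $K$ by $2\times2$ blocks, each independently equal to
$$\begin{pmatrix}1&1/3\\1/3&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1/3&1\\1&1/3\end{pmatrix}$$
with equal probability. All row and column sums agree, so the bridge for uniform marginals is proportional to $K$. The two possible versions of a block of $\gamma^\star$ are at $\ell_1$ distance $4/N^2$.

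Decode each block of $\widehat\gamma$ to its nearer version. Each error accounts for $\ell_1$ distance at least $2/N^2$. The expected fraction of errors is therefore at most $4\,\mathbb E\|\widehat\gamma-\gamma^\star\|_{\rm TV}\le1/4$.

Given the coins, the summary followed by the binary outcomes of the reads is a prefix-free code that determines $\widehat\gamma$. Its expected length is at most $S+Q$. Let $h_2$ denote binary entropy in bits. Fano's inequality for the $N^2/4$ independent bits gives
$$S+Q\ge(1-h_2(1/4))\,N^2/4\ge N^2/22.\qquad\square$$
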